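# A direct proof of Hadamard well-posedness for vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Zhang proved that a vector optimization problem is extended Hadamard well-posed with respect to objectives that Γ_C-converge to its own, provided the limit objective is strongly upper C-semicontinuous. They also obtained inequalities for scalarized optimal values. In this paper, both conclusions are derived from one elementary lemma, whose proof uses only the definition of Γ_C-convergence. The ordering cone is convex with nonempty interior, and all neighborhoods and limits of points are taken in the feasible set. The upper semicontinuity assumption turns out to be unnecessary, and the tolerances may converge to any nonnegative number.

**Keywords** Vector optimization · Γ_C-convergence · Weak efficient solution · Hadamard well-posedness

## 1 Introduction

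Well-posedness of an optimization problem is usually understood in one of two ways. Tykhonov's notion [11] concerns the minimizing sequences of a fixed problem, and Hadamard's concerns the behavior of solutions when the data are perturbed. The scalar theory is presented by Dontchev and Zolezzi [2]. For vector problems, Huang [4] and Miglierina et al. [8] studied notions of Tykhonov type, and Lucchetti and Miglierina [7] studied stability in the convex case. Oppezzi and Rossi [9] introduced Γ_C-convergence of vector-valued functions and proved a convergence theorem for ε-minimizers. Li and Zhang [6] used this convergence to define two kinds of Hadamard well-posedness, and their main result [6, Theorem 4.1] gives a sufficient condition for both. Later, Zeng et al. [12] treated set-valued problems by scalarization, and Peng et al. [10] treated infinite vector optimization problems.

The proof in [6] passes through scalar problems. Approximate solutions are characterized by the nonlinear functionals of Gutiérrez et al. [3]. The scalarized objectives are then shown to converge variationally, which requires both upper and lower semicontinuity of the limit objective. Finally, a scalar stability theorem from [2] is applied and its conclusion is translated back.

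In this paper, we replace all these steps by one observation: if a point is strictly dominated in the limit problem, then all nearby points are strictly dominated in the perturbed problems from some index on. Both parts of [6, Theorem 4.1] are instances of this observation. The proof uses no convergence theorem for scalarized functions, no scalar characterization of solutions and no upper semicontinuity, and it relies on no cited result.

The underlying idea is classical. Comparing a recovery sequence with a local lower bound is the standard argument for convergence of minimizers under scalar Γ-convergence [1, Chap. 7]. The closest vector result is the theorem on ε-minimizers in [9]. We have not compared our argument with the full text of that paper, and we claim no priority for the case of vanishing tolerances. One step below also reproves the lower semicontinuity of Γ_C-limits, which is [9, Proposition 2.6] (see [6, Lemma 2.1]). Our contribution is a short, self-contained proof of the whole theorem of Li and Zhang under weaker assumptions.

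Section 2 collects the definitions, and Sect. 3 contains the lemma. In Sect. 4, we deduce the well-posedness theorem and its counterpart for efficient solutions, and we correct two examples of [6].

## 2 Preliminaries and notations

Let $S$ be a nonempty subset of a topological vector space $X$. Let $Y$ be a real topological vector space, and let $C\subset Y$ be a convex cone with $0\in C\neq Y$ and $\operatorname{int}C\neq\emptyset$. In [6], $C$ is also closed and pointed, but we do not need this. We write
$$y\le y' \iff y'-y\in C,\qquad y<y' \iff y'-y\in \operatorname{int}C .$$
Since $C+C\subset C$ and $C+\operatorname{int}C\subset\operatorname{int}C$, inequalities can be added and chained, and the result is strict if one of them is strict. A vector $q\in\operatorname{int}C$ is fixed throughout.

As in [6, Theorem 4.1], the objectives are defined on $S$. Accordingly, neighborhoods and limits of points refer to the relative topology of $S$.

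**Definition 2.1** [9] Let $f_n,f:S\to Y$. We write $f_n\xrightarrow{\Gamma_C}f$ if the following hold for every $x\in S$ and every $d\in\operatorname{int}C$:

(a) for each neighborhood $U$ of $x$ and all large $n$, some $x'\in U$ satisfies $f_n(x')\le f(x)+d$;

(b) there is a neighborhood $V$ of $x$ such that, for all large $n$, every $x'\in V$ satisfies $f(x)-d\le f_n(x')$.

The problem of minimizing $f$ over $S$ is denoted by $(S,f)$.

**Definition 2.2** [5] For $\varepsilon\ge0$, the sets of weak $\varepsilon q$-efficient solutions and of $\varepsilon q$-efficient solutions of $(S,f)$ are
$$\begin{aligned}
\operatorname{WEff}(f,S,C,\varepsilon q)&=\{x\in S:\ \text{no } u\in S \text{ satisfies } f(u)+\varepsilon q<f(x)\},\\
\operatorname{Eff}(f,S,C,\varepsilon q)&=\{x\in S:\ \text{no } u\in S \text{ satisfies } f(x)-f(u)-\varepsilon q\in C\setminus\{0\}\}.
\end{aligned}$$
The last argument is omitted when $\varepsilon=0$.

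For sets $A_n\subset S$, the outer limit $\operatorname{Limsup}_nA_n$ consists of the points of $S$ that are limits of sequences $x_k\in A_{n_k}$ with $n_1<n_2<\cdots$. If $S$ is closed, this is the same as the outer limit in $X$.

**Definition 2.3** [6] Let $f_n\xrightarrow{\Gamma_C}f$. With respect to $\{f_n\}$, the problem $(S,f)$ is

(a) *generalized Hadamard well-posed* if $\operatorname{Limsup}_n\operatorname{WEff}(f_n,S,C,\varepsilon_nq)\subset\operatorname{WEff}(f,S,C)$ whenever $0\le\varepsilon_n\to0$;

(b) *extended Hadamard well-posed* if there is $\varepsilon_0>0$ such that $\operatorname{Limsup}_n\operatorname{WEff}(f_n,S,C,\varepsilon q)\subset\operatorname{WEff}(f,S,C,\varepsilon q)$ for all $\varepsilon\in[0,\varepsilon_0]$.

The first part of the theorem of Li and Zhang is a statement about the functionals of [3],
$$\varphi_{x,\varepsilon}(y)=\inf\{s\in\mathbb R:\ y+(\varepsilon-s)q\le f(x)\},\qquad x\in S,\ \varepsilon\ge 0,\ y\in Y. \tag{1}$$
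We need nothing about them beyond this formula. We write $\varphi^n_{x,\varepsilon}$ for the functional obtained by putting $f_n(x)$ in place of $f(x)$ in (1). For a scalar function $I$, we set $\operatorname{val}(S,I)=\inf_{u\in S}I(u)$, which may be infinite.

## 3 Persistence of strict domination for sequences of vector-valued functions

In this section, we show that a strict inequality between two values of the limit function passes to the approximating functions.

**Lemma 3.1** *Assume that $f_n\xrightarrow{\Gamma_C}f$, that $e_n\to e$ in $Y$, and that $u,\bar x\in S$ satisfy $f(u)+e<f(\bar x)$. Then there are a neighborhood $V$ of $\bar x$ and points $u_n\in S$ such that, for all large $n$,*
$$f_n(u_n)+e_n<f_n(x)\quad\text{and}\quad f_n(u_n)+e_n<f(x),\qquad\forall x\in V. \tag{2}$$

*Proof* Write $f(\bar x)-f(u)-e=5d$, so that $d\in\operatorname{int}C$. For all large $n$, we have $e_n\le e+d$, because $e+d-e_n\to d$. For all large $n$, Definition 2.1(a) also gives $u_n\in S$ with $f_n(u_n)\le f(u)+d$. Adding these inequalities, we get
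$$f_n(u_n)+e_n\le f(\bar x)-3d. \tag{3}$$
By Definition 2.1(b), $\bar x$ has an open neighborhood $V$ such that, for all large $n$,
$$f(\bar x)-d\le f_n(x),\qquad\forall x\in V. \tag{4}$$
The set $V$ is a neighborhood of each $x\in V$. So Definition 2.1(a) gives an index $k$ for which (4) holds and a point $x'\in V$ with $f_k(x')\le f(x)+d$. Hence
$$f(\bar x)-2d\le f(x),\qquad\forall x\in V. \tag{5}$$
Since $-3d<-2d<-d$, (2) follows from (3), (4) and (5). □

## 4 Hadamard well-posedness of vector optimization problems

In this section, we obtain both parts of the main theorem by choosing $e_n$ in Lemma 3.1.

**Theorem 4.1** *Assume that $f_n,f:S\to Y$, $f_n\xrightarrow{\Gamma_C}f$ and $0\le\varepsilon_n\to\varepsilon\in[0,\infty)$. Then*

(i) *whenever $x_n\to\bar x$ in $S$,*
$$\limsup_n\operatorname{val}(S,\varphi_{x_n,\varepsilon_n}\circ f_n)\le\operatorname{val}(S,\varphi_{\bar x,\varepsilon}\circ f),$$
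*and the same holds with $\varphi^n_{x_n,\varepsilon_n}$ in place of $\varphi_{x_n,\varepsilon_n}$;*

(ii) $\operatorname{Limsup}_n\operatorname{WEff}(f_n,S,C,\varepsilon_nq)\subset\operatorname{WEff}(f,S,C,\varepsilon q)$.

*In particular, $(S,f)$ is both extended and generalized Hadamard well-posed with respect to $\{f_n\}$.*

*Proof* (i) Take any real $t>\operatorname{val}(S,\varphi_{\bar x,\varepsilon}\circ f)$. By (1), there are $u\in S$ and $s<t$ with $f(u)+(\varepsilon-s)q\le f(\bar x)$, so $f(u)+(\varepsilon-t)q<f(\bar x)$. Apply Lemma 3.1 with $e_n=(\varepsilon_n-t)q$. For all large $n$ we have $x_n\in V$, and then (1) and (2) give
$$\varphi_{x_n,\varepsilon_n}(f_n(u_n))\le t\quad\text{and}\quad\varphi^n_{x_n,\varepsilon_n}(f_n(u_n))\le t.$$
Thus both upper limits are at most $t$, which proves (i).

(ii) If $\bar x\in S\setminus\operatorname{WEff}(f,S,C,\varepsilon q)$, then $f(u)+\varepsilon q<f(\bar x)$ for some $u\in S$. Apply Lemma 3.1 with $e_n=\varepsilon_nq$. By the first inequality in (2), $V$ is disjoint from $\operatorname{WEff}(f_n,S,C,\varepsilon_nq)$ for all large $n$. Hence $\bar x$ is not in the outer limit.

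The two well-posedness properties are the cases $\varepsilon_n\equiv\varepsilon$ and $\varepsilon=0$ of (ii). □

**Remark 4.1** (a) Theorem 4.1 of [6] consists of (i) in the cases $\varepsilon=0$ and $\varepsilon_n\equiv\varepsilon$, together with extended Hadamard well-posedness. It assumes in addition that $f$ is strongly upper $C$-semicontinuous, that is, for all $x_0\in S$ and $d\in\operatorname{int}C$ one has $f(x)<f(x_0)+d$ near $x_0$. The theorem above removes this assumption and shows that every $\varepsilon_0>0$ works in Definition 2.3(b).

(b) In [6], one symbol is used for both $\varphi_{x_n,\varepsilon}$ and $\varphi^n_{x_n,\varepsilon}$. The former occurs in the proof of [6, Theorem 3.1], and the latter arises when [6, Lemma 4.2] is applied to $f_n$. Part (i) covers both readings.

(c) When $S$ is not closed, the outer limit has to be taken in $S$, here as well as in [6]. For example, let $S=(0,1)\subset\mathbb R$ and $f_n=f=0$. All the solution sets equal $(0,1)$, while their outer limit in $\mathbb R$ is $[0,1]$.

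Two examples in [6] assert that extended well-posedness can fail when $f$ is not strongly upper $C$-semicontinuous. This would contradict Theorem 4.1, so we recompute them. In both, $S=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $q=(1,1)$.

**Example 4.1** (i) In [6, Remark 4.1(b)], $f_n(x)=(x,nxe^{-2n^2x^2})$, $f(x)=(x,0)$ for $x\ne0$, and $f(0)=(0,-\tfrac12e^{-1/2})$. The inequality $f(u)<f(x)$ holds exactly when $u=0<x$. Therefore
$$\operatorname{WEff}(f,S,C)=(-\infty,0],$$
whereas [6] lists a single point. The second component of $f_n$ decreases on $(-\infty,-\frac1{2n}]$ and has its unique global minimum at $-\frac1{2n}$. So $\operatorname{WEff}(f_n,S,C)=(-\infty,-\frac1{2n}]$. The outer limit of these sets is $(-\infty,0]$, and the inclusion denied in [6] holds with equality.

(ii) In [6, Example 2.1(i)], $f_n(x)=(x,\min\{1,\max\{0,nx\}\})$, $f(x)=(x,0)$ for $x\le0$, and $f(x)=(x,1)$ for $x>0$. For each of these functions, the second component is nonnegative and vanishes on $(-\infty,0]$. Hence $x$ is weak $\varepsilon q$-efficient exactly when the second component at $x$ is at most $\varepsilon$. For $0\le\varepsilon<1$, this gives
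$$\operatorname{WEff}(f_n,S,C,\varepsilon q)=(-\infty,\varepsilon/n],\qquad\operatorname{WEff}(f,S,C,\varepsilon q)=(-\infty,0].$$
So this problem is extended Hadamard well-posed with respect to $\{f_n\}$, although $f$ is not strongly upper $C$-semicontinuous at $0$.

The corresponding result for efficient solutions follows at once.

**Theorem 4.2** *Assume that $f_n,f:S\to Y$, $f_n\xrightarrow{\Gamma_C}f$ and $0\le\varepsilon_n\to\varepsilon\in[0,\infty)$. Then*
$$\operatorname{Limsup}_n\operatorname{Eff}(f_n,S,C,\varepsilon_nq)\subset\operatorname{Eff}(f,S,C,vq),\qquad\forall v>\varepsilon.$$

*Proof* Since $C\ne Y$, we have $\operatorname{int}C\subset C\setminus\{0\}$, and so $\operatorname{Eff}(f_n,S,C,\varepsilon_nq)\subset\operatorname{WEff}(f_n,S,C,\varepsilon_nq)$. For $v>\varepsilon$, the inequality $f(u)+vq\le f(x)$ implies $f(u)+\varepsilon q<f(x)$, and so $\operatorname{WEff}(f,S,C,\varepsilon q)\subset\operatorname{Eff}(f,S,C,vq)$. Theorem 4.1(ii) connects these two inclusions. □

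Together with Theorem 4.1(i), this gives all of [6, Theorem 4.2], again without upper semicontinuity.
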